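\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Under a Curvature Constraint, a Circular Two-Channel Phase Resetting Curve\\ Maximizes Stochastic Synchrony per Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Abouzeid and Ermentrout used a weak-noise expansion to find the phase resetting curve (PRC) that best synchronizes oscillators sharing one white noise input. We ask how far their optimum can be improved when the noise has any amplitude and the same constraint is shared among any number of independent input channels. We use the Stratonovich phase model and assume that the constraint is dominated by curvature, as it is in all their cases with a curvature term. We prove that their leading-order value is an exact lower bound on the Lyapunov exponent per cycle. The bound is attained precisely by circular PRCs, which need two channels. For the exponent per unit time we prove the same result at sufficiently weak noise, at sufficiently strong noise, and at every amplitude for PRCs with half-wave symmetry. In the remaining cases we prove it up to a factor of three. Finally, if all channels vanish at a common phase, the rate per cycle grows at most linearly in the noise amplitude, with a constant that we show is sharp, whereas the circle's rate grows quadratically. The gain over the original problem is therefore unbounded.
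\end{abstract}

\maketitle

\section*{Introduction}

Uncoupled oscillators that receive the same fluctuating input tend to fall into step. This effect, called stochastic synchrony, has been seen in neurons \cite{galan06} and occurs for a general class of weakly driven limit cycles \cite{teramae,goldobin}. Its speed is measured by a Lyapunov exponent, which depends on the oscillator through the phase resetting curve (PRC).

Comparisons of particular curves suggested that a PRC with a negative lobe (Type II) synchronizes better than a non-negative one (Type I) \cite{galan07,marella}. Abouzeid and Ermentrout \cite{AE} turned this observation into a variational problem. They fixed a weighted sum of the squared amplitude, slope and curvature of the PRC, and expanded the Euler-Lagrange equations for weak noise. The solution is a sinusoid with a small correction. Hata et al.\ \cite{hata} studied the analogous problem for sparse Poisson impulses numerically. At arbitrary white noise amplitude, the exponent has been computed for particular curves \cite{ritt,goldobin} and shown to be negative under general conditions \cite{sato}. These results do not say how negative it can be.

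In \cite{AE} the noise enters through a matrix with a single nonzero entry, and the authors point out that a general oscillator is not so restricted. With several independent inputs the PRC has one component per input, and so it is a closed curve in $\mathbb{R}^d$. Such models are familiar \cite{goldobin,nakao}. In particular, a sine and a cosine driven by two independent noises were considered by Goldobin and Pikovsky \cite{goldobin}. With equal weights this pair traces a circle. It is the PRC of the Hopf normal form under isotropic noise, and its exponent is elementary to compute.

Here we prove that, when the constraint of \cite{AE} is dominated by curvature, no PRC with any number of channels gives more contraction per cycle than the circle, at any noise amplitude. Contraction per cycle is exactly the functional varied in \cite{AE}. For contraction per unit time we obtain the same global optimum at weak and at strong noise. At intermediate amplitudes we obtain it only under a symmetry assumption, and otherwise up to a constant factor. We also show that any PRC with a completely insensitive phase falls behind the circle by an unbounded factor as the noise grows.

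We set up the model in Section \ref{sec:model}, and in Section \ref{sec:density} we derive the exact identities that take the place of a perturbation expansion. Section \ref{sec:opt} states the optimization problem and the results. The exponent per cycle is bounded in Section \ref{sec:cycle} and the exponent per unit time in Section \ref{sec:time}. Section \ref{sec:zero} treats PRCs that vanish somewhere. In Section \ref{sec:param} we show by example that some condition on the constraint is necessary. One technical estimate is proved in the appendix.

\section{\label{sec:model}Phase Model and Lyapunov Exponent}

Let $\Delta=(\Delta_1,\dots,\Delta_d)$ be a $C^2$ function of period 1, and let $W_1,\dots,W_d$ be independent Wiener processes shared by all the oscillators. Each phase obeys the Stratonovich equation
\begin{equation}
d\theta=dt+\sigma\sum_{j=1}^d\Delta_j(\theta)\circ dW_j .
\label{eq:model}
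\end{equation}
By It\^o's formula, the logarithm $y$ of an infinitesimal phase difference satisfies $dy=\frac{\sigma^2}{2}\Delta''\cdot\Delta\,dt+\sigma\Delta'\cdot dW$. As in \cite{teramae,AE}, the Lyapunov exponent and the stationary density $P$ are therefore given by
\begin{equation}
\lambda=\frac{\sigma^2}{2}\int_0^1\Delta''\cdot\Delta\,P\,d\theta,
\qquad
P-J=\frac{\sigma^2}{2}\,\Delta\cdot(\Delta P)' .
\label{eq:lambda}
\end{equation}
The stationary law is unique because the process regenerates whenever it first completes a new cycle.

The flux $J$ is the mean number of cycles per unit time, so $\lambda/J$ is the \emph{exponent per cycle}. The Euler-Lagrange functional of \cite{AE} uses Eq.~(\ref{eq:lambda}) with $J$ set to 1 and no normalization of $P$. Since the equation is linear, this replaces $P$ by $P/J$, and the quantity varied there is proportional to $\lambda/J$.

\section{\label{sec:density}Steady-State Phase Distribution}

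Put $x=2\pi\theta$ and $g(x)=\sqrt{\pi}\,\sigma\Delta(x/2\pi)$. For functions of $x$, a prime denotes $d/dx$ and $\av{\cdot}$ denotes the average over $[0,2\pi]$. Write
\[
r=|g|,\qquad \rho=r^2,\qquad R=\max r,\qquad p=P/J,\qquad u=p-1 .
\]
Then Eq.~(\ref{eq:lambda}) becomes
\begin{equation}
u=g\cdot(gp)'=\rho p'+\tfrac12\rho'p,
\qquad
\lambda/J=-2\pi C,\qquad C:=-\av{p\,g\cdot g''},
\label{eq:p}
\end{equation}
with $J=1/\av{p}$.

This equation is singular where $g$ vanishes. A continuous solution is constructed in \cite{AE} for $d=1$, but we need one derivative as well. Let $\Phi_t$ be the flow of $\dot x=\rho(x)$, and set
\begin{equation}
w_t=\sqrt{\Phi_t'}=\exp\Big(\tfrac12\int_0^t\rho'(\Phi_s)\,ds\Big),
\qquad
p=\int_0^\infty e^{-t}w_t\,dt .
\label{eq:flow}
\end{equation}
At a zero of $r$ we have $w_t=1$. Elsewhere $w_t=r(\Phi_t)/r$ and $\frac{d}{dt}r(\Phi_t)^{-1}=-r'(\Phi_t)$, so that $w_t\le 1+tR\max|g'|$. Hence $w_t'=\frac12w_t\int_0^t\rho''(\Phi_s)w_s^2\,ds$ also grows at most polynomially in $t$, and $p$ is positive and $C^1$. Since $\partial_tw_t=\rho w_t'+\frac12\rho'w_t$, it solves Eq.~(\ref{eq:p}). Note that $p\equiv1$ if and only if $r$ is constant.

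Now define
\[
Q=gp,\qquad q=|Q|=rp,\qquad X=Q'/p,\qquad Z=gp'/p,
\]
so that $g'=X-Z$. Equation (\ref{eq:p}) says that $(q^2/2)'=pu$, and therefore
\begin{equation}
\av{F(q)\,pu}=0
\label{eq:I}
\end{equation}
for every continuous $F$. In particular $\av{u}=-\av{u^2}$, so $J\ge1$. It also says that $X\cdot Z=up'/p^2$, which is a function of $p$ times $p'$. Thus for every piecewise continuous $A$,
\begin{equation}
\av{A(p)X\cdot Z}=0,\qquad
\av{A(p)|g'|^2}=\av{A(p)\big(|X|^2+|Z|^2\big)} .
\label{eq:II}
\end{equation}
Integration by parts gives $C=\av{g'\cdot Q'}$, and so
\begin{equation}
C=\av{p|X|^2}=\av{p|g'|^2}-\av{p|Z|^2}.
\label{eq:III}
\end{equation}
The first equality is a form of the known relation between Lyapunov exponents and relative entropy \cite{baxendale}.

\section{\label{sec:opt}Constrained Optimization}

We impose the constraint of \cite{AE}, summed over the channels:
\begin{equation}
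\int_0^1\big(a|\Delta|^2+b|\Delta'|^2+c|\Delta''|^2\big)\,d\theta=1,
\qquad a,b\ge0,\quad c>0 .
\label{eq:constraint}
\end{equation}
Adding a channel thus brings no additional sensitivity. We say that the constraint is \emph{dominated by curvature} if
\begin{equation}
16\pi^4c>7a+20\pi^2b .
\label{eq:dominated}
\end{equation}
This holds in all four cases $a,b\in\{0,1\}$, $c=1$ considered in \cite{AE}. Let
\[
\cN=a+4\pi^2b+16\pi^4c,\qquad \lambda_*=-\frac{2\pi^2\sigma^2}{\cN}.
\]
The number $\lambda_*$ is the leading-order exponent of the sinusoid found in \cite{AE}.

Call a PRC \emph{circular} if
\begin{equation}
\Delta(\theta)=K+\cN^{-1/2}\big(e_1\cos2\pi\theta+e_2\sin2\pi\theta\big),
\label{eq:circle}
\end{equation}
where $e_1,e_2$ are orthonormal, $K$ is orthogonal to both, and $K=0$ if $a>0$. Such a curve satisfies Eq.~(\ref{eq:constraint}) and has constant $|\Delta|$. Hence $P\equiv1$, $J=1$ and $\lambda=\lambda_*$ for every $\sigma$.

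\begin{theorem}\label{th:cycle}
Assume Eq.~(\ref{eq:dominated}). For every $d\ge1$, every $\sigma>0$ and every $C^2$ PRC satisfying Eq.~(\ref{eq:constraint}),
\[
\lambda/J\ge\lambda_* .
\]
Equality holds if and only if the PRC is circular.
\end{theorem}

\begin{theorem}\label{th:time}
Assume Eq.~(\ref{eq:dominated}). There are $\sigma_0,\sigma_1\in(0,\infty)$, depending only on $a,b,c$, with the following property. Let $d\ge1$ and let $\Delta$ be a $C^2$ PRC satisfying Eq.~(\ref{eq:constraint}). If $\sigma\le\sigma_0$, or $\sigma\ge\sigma_1$, or $\Delta(\theta+\frac12)\equiv-\Delta(\theta)$, then $\lambda\ge\lambda_*$, with equality if and only if $\Delta$ is circular. In all cases $\lambda\ge-\sigma^2/(32c)>3\lambda_*$.
\end{theorem}

\begin{theorem}\label{th:zero}
Let $\Delta$ be a $C^2$ PRC satisfying Eq.~(\ref{eq:constraint}). If $d=1$, or if the vector $\Delta$ vanishes at some phase, then
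\[
\lambda/J\ge-\frac{\sigma}{\sqrt{8c}} .
\]
For each $d\ge2$, the infimum of $\lambda/J$ over such PRCs is $-(1+o(1))\,\sigma/\sqrt{8c}$ as $\sigma\to\infty$. Moreover $|\lambda|=O(\sigma^2/\log\sigma)$ as $\sigma\to\infty$, uniformly over $d$ and over PRCs that vanish at some phase.
\end{theorem}

To use the constraint, let $g_n$ be the Fourier coefficients of $g$ and put
\[
E=\av{|g'|^2},\qquad H=\av{|g''|^2},\qquad D=H-E=\sum_{|n|\ge2}n^2(n^2-1)|g_n|^2 .
\]
Equation (\ref{eq:constraint}) reads
\begin{equation}
a\av{\rho}+4\pi^2bE+16\pi^4cH=\pi\sigma^2 .
\label{eq:scaled}
\end{equation}
Set $\beta=\pi\sigma^2/\cN$, so that $\lambda_*=-2\pi\beta$. Then $\cN(\beta-E)=\sum_n(n^2-1)(16\pi^4cn^2-a)|g_n|^2$, and under Eq.~(\ref{eq:dominated}) it follows that
\begin{equation}
\beta\ge E+\kappa D+\frac{a|g_0|^2}{\cN},
\qquad \kappa=\frac{16\pi^4c-a/4}{\cN}>\frac56 .
\label{eq:budget}
\end{equation}

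Suppose that $r$ is constant. Then $J=1$ and $C=E\le\beta$. Equality forces $D=0$ and $a|g_0|^2=0$, so $g$ is a trigonometric polynomial of degree one with constant length. Comparing coefficients in $|g|^2$ shows that the PRC is circular. It remains to prove the bounds by $\lambda_*$ in Theorems \ref{th:cycle} and \ref{th:time}, with strict inequality, when $r$ is not constant.

\section{\label{sec:cycle}Exponent per Cycle}

In view of Eq.~(\ref{eq:budget}), Theorem \ref{th:cycle} follows from an inequality that involves no parameters:
\begin{equation}
C<E+\tfrac56D\qquad\text{whenever $r$ is not constant.}
\label{eq:main}
\end{equation}
Its proof rests on the function
\[
k=2g\cdot g''-|g'|^2+|g|^2=\rho''+\rho-3|g'|^2 ,
\]
which is constant when $g$ has no harmonics above the first. We will write $E-C$ as a sum of non-negative terms and an average of $k$, and then control the variation of $k$ by $D$.

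\subsection{An exact identity}

Define two $C^1$ functions of $p$ by
\[
B=\big(u-\tfrac14\big)_+^2,\qquad
\Gamma=pu-B=
\begin{cases}pu,&u\le\frac14,\\[2pt] \frac32u-\frac1{16},&u\ge\frac14 .\end{cases}
\]
We have $\Gamma\ge-\frac14$ and $|\Gamma|\le p|u|$. By Eq.~(\ref{eq:I}),
\begin{equation}
\av{B}=-\av{\Gamma}\le\tfrac14,\qquad \av{\rho p^3u}=0 .
\label{eq:Bmean}
\end{equation}
Let $\Gamma_p=d\Gamma/dp$. Integration by parts and Eq.~(\ref{eq:II}) give
\[
\av{\Gamma\rho''}=-2\av{p\Gamma_p\,Z\cdot g'}=2\av{p\Gamma_p|Z|^2}.
\]
Also $E-C=\av{p|Z|^2-u|g'|^2}$ by Eq.~(\ref{eq:III}). Combining these facts, we find
\begin{equation}
3(E-C)=\av{(p^3u-\Gamma)\rho+3(\Gamma-u)|g'|^2+(3-2\Gamma_p)p|Z|^2+\Gamma k}.
\label{eq:identity}
\end{equation}

\subsection{Decomposition of one channel}

Let $f$ be one component of $g$, and let $k_f$ and $D_f$ be its contributions to $k$ and $D$. For this component, choose the origin so that the Fourier series of $f$ has no $\sin x$ term and $f(0)\le f(\pi)$. Write
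\[
f=\alpha-\gamma\cos x+h,\qquad h(0)=h(\pi)=0 ,
\]
so that $2\alpha=f(0)+f(\pi)$ and $\gamma\ge0$. Define the continuous functions
\[
\tau=h/\sin x,\qquad \eta=h'-\tau\cos x,\qquad \zeta=h''+h .
\]
Then $f-\alpha=-\gamma\cos x+\tau\sin x$ and $f'-\eta=\gamma\sin x+\tau\cos x$, whence
\begin{equation}
(f-\alpha)^2+(f'-\eta)^2=\gamma^2+\tau^2 .
\label{eq:pyth}
\end{equation}
Together with $f''+f=\alpha+\zeta$, this gives
\begin{equation}
k_f=\alpha^2-\gamma^2-\tau^2+2f\zeta-2f'\eta+\eta^2 .
\label{eq:kf}
\end{equation}

The three functions just defined satisfy
\begin{equation}
\av{\zeta^2+\eta^2}=D_f,\qquad \max\tau^2\le\tfrac32D_f .
\label{eq:errors}
\end{equation}
For the first relation, observe that $\eta^2=h'^2-h^2-(h^2\cot x)'$ and that $h^2\cot x$ vanishes at $0$ and $\pi$. Hence $\av{\zeta^2+\eta^2}=\av{h''^2-h'^2}=D_f$. For the second, write $h=\sum_{|n|\ge2}f_n(e^{inx}-c_n)$, where $c_n=1$ for even $n$ and $c_n=\cos x$ for odd $n$. The bound $|\sin mx|\le|m\sin x|$ for integers $m$ gives $|e^{inx}-c_n|\le|n\sin x|$; for odd $n$, compare both terms with $e^{\pm ix}$. The Cauchy-Schwarz inequality and $\sum_{|n|\ge2}(n^2-1)^{-1}=\frac32$ then give the claim.

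Next we bound the constant $\mu_f=\alpha^2-\gamma^2-\frac54\max\tau^2$. By Eq.~(\ref{eq:pyth}),
\[
\alpha^2-\gamma^2-\tau^2\le f(2\alpha-f)
\]
at every point. If $f$ has a zero, it follows that $\mu_f\le0$. If $f>0$, we use $f-f(0)\ge-|\tau|$ to get $2\alpha-f\le\max f+|\tau|$. Since $f|\tau|\le f^2+\tau^2/4$, we then have $\mu_f\le f\max f+f^2$ at every point.

\subsection{Summation over channels}

An orthogonal transformation of $\mathbb{R}^d$ changes none of $r$, $p$, $C$, $E$, $D$. We may therefore assume that the first component of $g$ has non-negative mean and that the others have mean zero. Then every component has a zero, except possibly the first, which is otherwise positive. Summing Eq.~(\ref{eq:kf}) over the components, with $\zeta$ and $\eta$ now vectors, we obtain
\[
k=\mu+s+2g\cdot\zeta-2g'\cdot\eta+|\eta|^2 .
\]
Here $\mu$ is a constant with $\mu\le Rr+\rho$ everywhere, $0\le s\le\frac{15}{8}D$, and $\av{|\zeta|^2+|\eta|^2}=D$.

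By Eq.~(\ref{eq:Bmean}) and $\Gamma\ge-\frac14$,
\[
\av{\Gamma\mu}=-\av{B\mu}\ge-\av{B(Rr+\rho)},\qquad \av{\Gamma s}\ge-\tfrac{15}{32}D .
\]
Completing squares gives
\[
2\Gamma g\cdot\zeta\ge-\tfrac12\Gamma^2\rho-2|\zeta|^2,\qquad
\Gamma\big(|\eta|^2-2g'\cdot\eta\big)\ge-\frac{\Gamma^2}{\Gamma+2}|g'|^2-2|\eta|^2 .
\]
Inserting these four bounds in Eq.~(\ref{eq:identity}), and using $2+\frac{15}{32}<\frac52$, we arrive at
\begin{equation}
3(E-C)+\tfrac52D\ge\av{A_1\rho+A_2|g'|^2+A_3|Z|^2}-R\av{rB},
\label{eq:collected}
\end{equation}
where
\[
A_1=p^3u-pu-\tfrac12\Gamma^2,\qquad
A_2=3(\Gamma-u)-\frac{\Gamma^2}{\Gamma+2},\qquad
A_3=(3-2\Gamma_p)p .
\]

All three coefficients are non-negative. Indeed, $|\Gamma|\le p|u|$ gives $A_1\ge pu^2(1+p/2)$. For $u\le\frac14$,
\[
A_2=u^2\Big(3-\frac{p^2}{p^2-p+2}\Big)\ge2u^2,\qquad A_3=p(5-4p),
\]
and in particular $A_2+A_3\ge1+(1-p)(1+2p)\ge1$ when $u<0$. For $u\ge\frac14$ we have $\Gamma\ge\frac5{16}$ and $3(\Gamma-u)=\Gamma-\frac18$, so
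\[
A_2=\frac{2\Gamma}{\Gamma+2}-\frac18\ge\frac{10}{37}-\frac18>\frac17,\qquad A_3=0 .
\]
By Eq.~(\ref{eq:II}), the first average in Eq.~(\ref{eq:collected}) is therefore at least $G_1+G_2+G_3$, where
\begin{equation}
G_1=\av{\rho pu^2(1+p/2)},\quad
G_2=\tfrac17\av{|Z|^2\,\mathbf 1_{u>1/4}},\quad
G_3=\av{(u^2|X|^2+|Z|^2)\,\mathbf 1_{u<0}} .
\label{eq:G}
\end{equation}

The remaining term $R\av{rB}$ is present only if $p$ exceeds $5/4$ somewhere. We prove in the appendix that
\begin{equation}
R\av{rB}<G_1+G_2+G_3\qquad\text{whenever $r$ is not constant.}
\label{eq:peak}
\end{equation}
This establishes Eq.~(\ref{eq:main}), and with it Theorem \ref{th:cycle}.

\section{\label{sec:time}Exponent per Unit Time}

Since $J$ may exceed 1, Theorem \ref{th:time} needs a separate argument. Write $\lambda=-2\pi\Lambda$, $\hat Q=gP$ and $\hat q=rP$. Let $\Var$ and $\Var_P$ denote variances, summed over components, under the uniform density and under $P$.

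In the coordinate $m=\int_0^xP$, which also has period $2\pi$, we have $d\hat Q/dm=X$. Equation (\ref{eq:III}) gives $\Lambda=\av{P|X|^2}$, while by definition $\Lambda=-\langle g''\cdot\hat Q\rangle$. Wirtinger's inequality in $m$ and the Cauchy-Schwarz inequality in $x$ yield
\begin{equation}
\Var_P\hat Q\le\Lambda,\qquad \Lambda^2\le H\Var\hat Q .
\label{eq:two}
\end{equation}

The closed curve $\hat Q$ has length at most $2\pi\sqrt\Lambda$. A closed curve of length $\ell$ lies within $\ell/4$ of the midpoint of any two points that bisect it. Hence $\Var\hat Q\le\pi^2\Lambda/4$, and
\begin{equation}
\Lambda\le\frac{\pi^2}{4}H .
\label{eq:crude}
\end{equation}
With Eq.~(\ref{eq:scaled}) this gives $\lambda\ge-\sigma^2/(32c)$. Equation (\ref{eq:dominated}) implies $\cN<\frac65\cdot16\pi^4c$, and $\frac65\cdot\frac{\pi^2}{4}<3$. This proves the last assertion of Theorem \ref{th:time}.

For the other assertions we suppose, seeking a contradiction, that $r$ is not constant and $\Lambda\ge\beta$. Equations (\ref{eq:budget}) and (\ref{eq:crude}) then give
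\begin{equation}
\tfrac56H\le E+\tfrac56D\le\beta\le\Lambda\le\tfrac{\pi^2}{4}H .
\label{eq:suppose}
\end{equation}

\subsection{Half-wave symmetry}

If $g(x+\pi)=-g(x)$, then $P$ has period $\pi$ and $g\sqrt P$ has mean zero in the coordinate $m$. Wirtinger's inequality and Eq.~(\ref{eq:II}) give
\[
\av{\hat q^2}=\Var_P(g\sqrt P)\le\av{|X-Z/2|^2}=E-\tfrac34\av{|Z|^2}.
\]
By Eq.~(\ref{eq:two}), $\Lambda\le\frac12(H+\av{\hat q^2})\le E+\frac12D-\frac38\av{|Z|^2}$. Comparison with Eq.~(\ref{eq:suppose}) forces $D=0$ and $gp'\equiv0$. Then $g$ has finitely many zeros, so $p$ is constant. By Eq.~(\ref{eq:I}) it equals 1, so $r$ is constant, a contradiction.

\subsection{Reduction to the length of the PRC}

Without symmetry we can still eliminate the direction of $g$. Let a tilde denote evaluation at a second phase, and set $\delta=2(r\tilde r-g\cdot\tilde g)\ge0$. Then
\[
|g-\tilde g|^2=(r-\tilde r)^2+\delta,\qquad
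|gP-\tilde g\tilde P|^2=(rP-\tilde r\tilde P)^2+P\tilde P\delta .
\]
Writing each variance as half a mean squared difference, we get
\[
\Var_P\hat Q-2\Var\hat Q+\Var g=V+\tfrac12\big\langle\big\langle\delta\,(P\tilde P-1)^2\big\rangle\big\rangle,
\qquad V:=\Var_P\hat q-2\Var\hat q+\Var r ,
\]
where the double bracket averages over both phases. If $V>0$, then Eq.~(\ref{eq:two}) and $\Var g\le E$ give
\[
2\Lambda\le H+\Var\hat Q<H+\tfrac12(\Lambda+E).
\]
This says that $\Lambda<E+\frac23D$, contrary to Eq.~(\ref{eq:suppose}). It therefore suffices to show that $V>0$ when $\sigma$ is small or large. None of the constants below depends on $d$.

\subsection{Weak noise}

Take any sequence of PRCs with nonconstant $r$ satisfying Eq.~(\ref{eq:suppose}), with $\sigma\to0$ and hence $H\to0$. We show that $V>0$ along a subsequence.

Put $v=P-1$, and assume for the moment that $v\to0$ uniformly. Equation (\ref{eq:I}) gives $\av{r^jP^{j+1}(P-J)}=0$ for $j=0,1,2$. Thus $J=1+\av{v^2}$ and
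\[
\av{r^jv}=\av{r^j}\av{v^2}-(j+1)\av{r^jv^2}+o\big(R^j\av{v^2}\big).
\]
With $d_1=\av{rv}$ and $d_2=\av{rv^2}$, the definition of $V$ expands to
\[
V=\av{\rho(-v+v^2+v^3)}-2\av{r}d_2-(2d_1+d_2)^2+2d_1^2 .
\]
Both $d_1$ and $d_2$ are $O(R\av{v^2})$, so the last two terms are negligible. Using $2\av{r}r\le\rho+\av{\rho}$, we conclude that
\begin{equation}
V\ge\av{(3\rho-2\av{\rho})v^2}-o\big(R^2\av{v^2}\big).
\label{eq:weak}
\end{equation}

After passing to a subsequence there are two cases. In the first, $\min r/R\to1$. Since $w_t=r(\Phi_t)/r$ in Eq.~(\ref{eq:flow}), we do have $v\to0$ uniformly, and Eq.~(\ref{eq:weak}) gives $V>0$.

In the second, $\min r/R$ stays away from 1. Summing the Fourier series gives
\begin{equation}
\max|g'|\le L:=2\sqrt H ,
\label{eq:lip}
\end{equation}
so in this case $R=O(\sqrt H)$. Hence $\rho$, $\rho'$ and $\av{\rho''^2}^{1/2}$ are all $O(H)$. It follows that $\rho'(\Phi_s)-\rho'=O(H^{3/2}s^{1/2})$, and Eq.~(\ref{eq:flow}) gives
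\[
v=\tfrac12\rho'+O(H^{3/2})
\]
uniformly. By Eq.~(\ref{eq:III}), $\Lambda\le(1+o(1))E$, so Eq.~(\ref{eq:suppose}) forces $D=o(H)$. The harmonics of $g$ above the first are then $o(\sqrt H)$ in $C^1$, and $\av{\rho}\ge(1-o(1))H$.

Along a further subsequence, $\rho/\av{\rho}$ therefore converges in $C^1$ to a nonconstant, non-negative trigonometric polynomial of degree at most two. After a shift of origin it is
\[
\rho_0=1+\alpha_1\cos x+\alpha_2\cos2x+\alpha_3\sin2x,\qquad\alpha_1\ge0 .
\]
By Eq.~(\ref{eq:weak}), we need only check the positivity of
\[
\av{(3\rho_0-2)\rho_0'^2}=\tfrac12\alpha_1^2+2\alpha_2^2+2\alpha_3^2+\tfrac94\alpha_1^2\alpha_2 .
\]
This is clear if $\alpha_2>-\frac29$. Otherwise $\rho_0(\pi)\ge0$ gives $\alpha_1\le\frac79$, and then $\frac94\alpha_1^2|\alpha_2|\le\frac74\alpha_1|\alpha_2|<\frac12\alpha_1^2+2\alpha_2^2$. This proves the existence of $\sigma_0$.

\subsection{Strong noise}

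We first prove an estimate valid for every PRC with $H>0$. With $r_*=\max(1,\min r)$ and an absolute constant $K_0$,
\begin{equation}
\frac{\Lambda^2}{H}\le\av{\hat q^2}\le K_0\Big(\frac{H}{\log^2(1+\sqrt H/r_*)}+\sqrt H+1\Big).
\label{eq:log}
\end{equation}
The first inequality follows from Eq.~(\ref{eq:two}). For the second, note that where $r>0$ the stationary equation reads
\begin{equation}
\hat q'=(\hat q-Jr)/\rho\le\hat q/\rho .
\label{eq:qhat}
\end{equation}
Fix $x$ with $r(x)\ge1$. Let $I$ be the longest interval ending at $x$ that has length at most $2\pi$ and satisfies $\int_I\rho^{-1}\le1$. It contains no zero of $r$, because $r$ is Lipschitz. On $I$ we have $\hat q\ge\hat q(x)/e$. With $\ell=\int_Ir^{-1}$, this gives
\[
2\pi\ge\int_IP\ge\ell\,\hat q(x)/e .
\]

We now bound $\ell$ from below. By Eq.~(\ref{eq:lip}), $\log r$ is $L$-Lipschitz in the coordinate $\int dx/r$. If $\int_I\rho^{-1}=1$, it follows that $1\le(e^{L\ell}-1)/(Lr(x))$. If not, $I$ is the whole circle, and integrating away from a minimum of $r$ gives $L\ell\ge\log(1+L/\min r)$. In either case
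\[
\hat q(x)\le\frac{2\pi eL}{\log(1+L/r_*)} .
\]
The set where $r<1$ contributes at most $\max\hat q$ to $\av{\hat q^2}$. If this set is nonempty, then $\max\hat q\le R+\pi\sqrt\Lambda\le1+\pi L+\pi\sqrt\Lambda$. With Eq.~(\ref{eq:crude}), this proves Eq.~(\ref{eq:log}).

Now assume Eq.~(\ref{eq:suppose}) with $\sigma$ large. Then $H$ is large and $\Lambda^2/H\ge\frac23H$. By Eq.~(\ref{eq:log}), $\min r\ge\epsilon\sqrt H$ for an absolute constant $\epsilon>0$. Equation (\ref{eq:flow}) then gives $J\le R/\min r\le1+2\pi/\epsilon$.

By Eq.~(\ref{eq:qhat}), $\av{(\hat q-Jr)(\hat q-J\av{r})/\rho}=0$. Hence $\av{(\hat q-Jr)^2/\rho}\le J^2\av{(r-\av{r})^2/\rho}$, and
\[
\Var\hat q\le\av{\hat q'^2}\le\frac{J^2}{(\min r)^4}\Var r\le\tfrac14\Var r
\]
once $H$ is large enough. Thus $V\ge\frac12\Var r>0$, which completes the proof of Theorem \ref{th:time}.

\section{\label{sec:zero}Curves with an Insensitive Phase}

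The PRCs in \cite{AE} vanish at the spike. Suppose more generally that the vector $g$ vanishes at some phase, which we take to be $0$. Since $(q^2)'=2pu\ge-\frac12$ and $q(2\pi)=0$, we have $q(x)^2\le(2\pi-x)/2$ on $[0,2\pi]$. Thus $\av{q^2}\le\pi/2$, and
\begin{equation}
C\le\sqrt{H\Var Q}\le\sqrt{\pi H/2}.
\label{eq:pinned}
\end{equation}
If $d=1$ and $g$ has no zero, the same differential inequality gives $\max q-\min q\le\sqrt\pi$. Then $\Var Q\le\pi/4$, and Eq.~(\ref{eq:pinned}) holds again. With Eq.~(\ref{eq:scaled}), this is the first bound of Theorem \ref{th:zero}.

Equality would require $p=\frac12$, which suggests how to approach it. Let $r_\varepsilon$ be $\sqrt{2(2\pi-x)}$ multiplied by a smooth cutoff with values in $[0,1]$ that equals 1 on $[\varepsilon,2\pi-\varepsilon]$ and 0 near the endpoints. Consider the spiral
\[
g=r_\varepsilon(x)\,(\cos\nu x,\ \sin\nu x),\qquad0\le x\le2\pi .
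\]
It extends to a smooth periodic function for every real $\nu$, and its $p$ does not depend on $\nu$. As $\nu\to\infty$ we have $C\sim\nu^2\av{\rho p}$ and $H\sim\nu^4\av{\rho}$. The value of $\sigma$ defined by Eq.~(\ref{eq:scaled}) is continuous in $\nu$ and satisfies $\pi\sigma^2\sim16\pi^4cH$, so every large $\sigma$ occurs.

For fixed $x\in(0,2\pi)$, we have $w_t(x)=e^{-t}$ up to a time that tends to infinity as $\varepsilon\to0$. Hence $\liminf p\ge\frac12$, while $\av{\rho}\to2\pi$. By Fatou's lemma,
\[
\liminf_{\varepsilon\to0}\ \lim_{\nu\to\infty}\frac{C}{\sqrt H}\ge\frac{\pi}{\sqrt{2\pi}}=\sqrt{\pi/2}.
\]
The constant in Eq.~(\ref{eq:pinned}) is therefore sharp for $d\ge2$.

Finally, Eq.~(\ref{eq:log}) with $r_*=1$ and $H=O(\sigma^2)$ gives $\Lambda=O(\sigma^2/\log\sigma)$. This completes the proof of Theorem \ref{th:zero}. For the sinusoid, a logarithm of this kind is known as the counterpart of the Dyson singularity in disordered chains \cite{comtet,demoor}. The estimate shows that no reshaping of the PRC removes it while a common zero remains.

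\section{\label{sec:param}Constraint Parameters}

Under Eq.~(\ref{eq:dominated}) with $a>0$, the optimum in Theorem \ref{th:cycle} is unique up to an orthogonal mixing of the channels, and every nonzero channel is a Type II sinusoid. When $a=0$ the offset $K$ is free, and the three curves
\[
\Delta_j(\theta)=\sqrt{\frac{2}{3\cN}}\,\big[1-\cos2\pi(\theta-j/3)\big],\qquad j=1,2,3,
\]
form a circular PRC. Three staggered Type I curves are then exactly optimal. In this case the optimum requires a constant total sensitivity $|\Delta|$, but no negative lobe.

Condition (\ref{eq:dominated}) cannot simply be dropped. If $a>64\pi^4c$, a circle traversed twice per cycle has $J=1$ and
\[
\lambda=-\frac{8\pi^2\sigma^2}{a+16\pi^2b+256\pi^4c}<\lambda_* .
\]

A large slope weight also defeats the circle. Identify $\mathbb{R}^2$ with $\mathbb{C}$ and take $g=e^{ix}+\varepsilon(i-2+e^{2ix})$. Then $\rho=1+2\varepsilon(\sin x-\cos x)+O(\varepsilon^2)$, and Eq.~(\ref{eq:p}), which is now nonsingular, gives $u=\varepsilon\cos x+O(\varepsilon^2)$ in $C^1$. Also $|g'|^2=1+4\varepsilon\cos x+4\varepsilon^2$. From Eq.~(\ref{eq:III}) and $\av{u}=-\av{u^2}$ we find
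\[
C-E=\varepsilon^2+O(\varepsilon^3),\qquad D=12\varepsilon^2 .
\]
The best constant in Eq.~(\ref{eq:main}) thus lies between $\frac1{12}$ and $\frac56$. When $a=0$ we have $\beta=E+16\pi^4cD/\cN$, so for small $\varepsilon$ this curve beats the circle, at the corresponding $\sigma$, whenever $b>44\pi^2c$.

\section*{Discussion}

We have determined how far the optimum of \cite{AE} can be improved under a constraint dominated by curvature. Per cycle, the value $\lambda_*$ obtained there at leading order is never surpassed. One channel approaches it, in relative terms, as $\sigma\to0$, but falls short by a factor at least proportional to $\sigma$ when the noise is strong. Two channels in quadrature attain it at every amplitude, and further channels add nothing.

Our result per unit time is less complete. We have not computed $\sigma_0$ and $\sigma_1$, and between them we have not excluded an asymmetric PRC that beats the circle by a factor less than three. By Theorem \ref{th:cycle}, such a curve would have to gain its advantage by raising the firing rate. We expect that none exists.

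All of these statements concern Eq.~(\ref{eq:model}). The reduction of a limit cycle to this equation can acquire an additional drift under strictly white noise \cite{yoshimura}, and at large amplitude it requires strong attraction to the cycle. It would be interesting to know whether the circle remains optimal when these effects are included.

\appendix*
\section{An estimate for peaks of the density}

Here we prove Eq.~(\ref{eq:peak}). Since $r$ is not constant, $u$ is not identically zero. By Eq.~(\ref{eq:p}) it vanishes wherever $r$ does, so $G_1>0$.

We use three elementary inequalities for $u\ge\frac14$:
\begin{equation}
u-\tfrac14\le\tfrac25pu,\qquad
\tfrac{16}{5}B\le u^2(1+p/2),\qquad
6B\le pu^2(1+p/2).
\label{eq:elem}
\end{equation}
The first holds because $\frac25u^2-\frac35u+\frac14$ has negative discriminant. The second is equivalent to $5u^3-17u^2+16u-2\ge0$, and this cubic is positive at $u=\frac14$ and at its local minimum $u=\frac85$. The third follows by squaring the first when $p\le2$, and from the second when $p\ge2$.

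Suppose first that $\max q\le\frac23R$. Since $Rr-6r^2\le R^2/24$, Eqs.~(\ref{eq:elem}) and (\ref{eq:Bmean}) give
\[
R\av{rB}\le G_1+R^2/96 .
\]
The Lipschitz function $\varphi=(r-q)_+=|gu|\,\mathbf 1_{u<0}$ is at least $R/3$ where $r=R$. It vanishes somewhere, because $\av{pu}=0$. As $(gu)'=uX+Z$, Eq.~(\ref{eq:II}) gives
\[
G_3\ge\av{\varphi'^2}\ge\av{|\varphi'|}^2\ge\frac{R^2}{9\pi^2}>\frac{R^2}{96},
\]
and Eq.~(\ref{eq:peak}) follows.

Now suppose that $\max q>\frac23R$. Define
\[
\chi(q)=\big(Rq-\tfrac{12}{5}q^2\big)_+,\qquad
\psi(p)=\tfrac25\Big(1-\frac{5}{4p}\Big)_+ .
\]
By Eq.~(\ref{eq:elem}) we have $\frac34G_1\ge\frac{12}{5}\av{pB\rho}$ and $B/p\le\psi(p)\,pu$. Therefore
\begin{equation}
R\av{rB}-\tfrac34G_1\le\av{\chi(q)B/p}\le S:=\av{\psi(p)\chi(q)\,pu}.
\label{eq:S}
\end{equation}
If $\min q\ge\frac5{12}R$, then $S=0$ and we are done.

Otherwise $q^3$ oscillates by at least $\big[(\frac23)^3-(\frac5{12})^3\big]R^3>\frac29R^3$. Since $(q^3)'=3rp^2u$, the Cauchy-Schwarz inequality gives
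\begin{equation}
\tfrac29R^3\le3\pi\av{rp^2|u|}\le3\pi\sqrt{G_1}\,\av{\frac{2p^3}{p+2}}^{1/2}\le3\pi\sqrt{G_1}.
\label{eq:R3}
\end{equation}
In the last step we used $2p^3/(p+2)\le1+2pu$ and $\av{pu}=0$.

Let $\Xi(q)=\int_0^q\chi(t)\,t\,dt$, so that the $x$-derivative of $\Xi(q)$ is $\chi(q)\,pu$. The ratio $\Xi(q)/q$ equals $\frac13Rq^2-\frac35q^3$ for $q\le\frac5{12}R$ and decreases afterward. Its maximum, at $q=\frac{10}{27}R$, is $\frac{100}{6561}R^3<R^3/65$. Also $d\psi/dp=1/(2p^2)$ for $u>\frac14$, and $q|p'|/p^2=|Z|$. Integrating by parts and using Eq.~(\ref{eq:R3}), we obtain
\[
S=-\av{\Xi(q)\frac{d\psi}{dp}\,p'}
\le\frac{R^3}{130}\av{|Z|\,\mathbf 1_{u>1/4}}
\le\frac{27\pi\sqrt7}{260}\sqrt{G_1G_2}
\le0.9\sqrt{G_1G_2}\le0.21\,G_1+G_2 .
\]
With Eq.~(\ref{eq:S}), this gives $R\av{rB}\le0.96\,G_1+G_2$. Since $G_1>0$, Eq.~(\ref{eq:peak}) holds in this case as well.

\begin{thebibliography}{99}

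\bibitem{galan06} R.~F. Gal\'an, N. Fourcaud-Trocm\'e, G.~B. Ermentrout, and N.~N. Urban, J. Neurosci. \textbf{26}, 3646 (2006).

\bibitem{teramae} J. Teramae and D. Tanaka, Phys. Rev. Lett. \textbf{93}, 204103 (2004).

\bibitem{goldobin} D.~S. Goldobin and A.~S. Pikovsky, Physica A \textbf{351}, 126 (2005).

\bibitem{galan07} R.~F. Gal\'an, G.~B. Ermentrout, and N.~N. Urban, Phys. Rev. E \textbf{76}, 056110 (2007).

\bibitem{marella} S. Marella and G.~B. Ermentrout, Phys. Rev. E \textbf{77}, 041918 (2008).

\bibitem{AE} A. Abouzeid and B. Ermentrout, Phys. Rev. E \textbf{80}, 011911 (2009); arXiv:0903.1025.

\bibitem{hata} S. Hata, K. Arai, R.~F. Gal\'an, and H. Nakao, Phys. Rev. E \textbf{84}, 016229 (2011).

\bibitem{ritt} J. Ritt, Phys. Rev. E \textbf{68}, 041915 (2003).

\bibitem{sato} Y. Sato, T.~S. Doan, N.~T. The, and H.~T. Tuan, arXiv:1801.02761 (2018).

\bibitem{nakao} H. Nakao, K. Arai, and Y. Kawamura, Phys. Rev. Lett. \textbf{98}, 184101 (2007).

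\bibitem{baxendale} P.~H. Baxendale, Probab. Theory Relat. Fields \textbf{81}, 521 (1989).

\bibitem{comtet} A. Comtet, C. Texier, and Y. Tourigny, arXiv:1207.0725 (2012).

\bibitem{demoor} J. De Moor, C. Sadel, and H. Schulz-Baldes, arXiv:2411.11063 (2024).

\bibitem{yoshimura} K. Yoshimura and K. Arai, Phys. Rev. Lett. \textbf{101}, 154101 (2008).

\end{thebibliography}

\end{document}
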